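\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\id}{\openone}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}[1]{\langle N\rangle_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Among Full-Rank Quantum States, Only Commuting Pairs Obey the Wald--Wolfowitz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wald--Wolfowitz theorem says that, at given error probabilities, one sequential test minimizes the mean sample size under both hypotheses. We determine when this remains true for two distinct full-rank states $\rho,\sigma$ in finite dimension, with arbitrary weak, adaptive and collective measurements. Such a doubly optimal test exists at all small error levels if and only if the states commute. For noncommuting states the failure shows at leading order. When first the type II error and then the type I error $\alpha$ tend to zero, a test within $O(\alpha\log\frac1\alpha)$ copies of the optimum under $\rho$ needs at least $(1-o(1))K^{-1}\log\frac1\alpha$ copies under $\sigma$, and this is attained. Here $K$ is Keyl's rate function, which is strictly below the relative entropy. If in addition $\det\rho\neq\det\sigma$, no doubly optimal test exists at any sufficiently small pair of error levels, although at equal levels $\epsilon$ one test comes within $\epsilon^{c}$ copies of both minima, for some $c>0$.
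\end{abstract}

\maketitle

\paragraph{Introduction.}
An experimenter who may stop whenever the data suffice faces two costs: the mean number of samples if the null hypothesis holds, and the mean number if it fails. One would expect them to compete. The founding result of sequential analysis is that they do not. Wald and Wolfowitz~\cite{WW} proved that the sequential probability ratio test (SPRT)~\cite{Wald} minimizes both, exactly, among all tests with no larger error probabilities. This is why one can speak of \emph{the} optimal sequential test without choosing a prior.

After a study of pure states under local measurements~\cite{Slu}, Mart\'inez Vargas \emph{et al.}~\cite{MV} formulated the problem for general states $\rho$ (hypothesis $H_0$) and $\sigma$ (hypothesis $H_1$) and general quantum strategies. They showed that each mean is governed by a quantum relative entropy, and asked whether both limits can be reached together. For pure states at zero error they found that the two means do compete. Li, Tan and Tomamichel~\cite{LTT} then showed that for full-rank states an adaptive strategy attains both limits at leading order. Later work treats channels~\cite{LHT}, composite hypotheses~\cite{SPJ} and continuous parameters~\cite{Mor}. These results leave open whether full-rank states obey a quantum Wald--Wolfowitz theorem.

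Here we show that they do so only when they commute. We also find the price of optimality under one hypothesis. In the asymmetric scenario, it lowers the best rate under the other hypothesis from $D(\sigma\|\rho)=\tr\sigma(\log\sigma-\log\rho)$ to
\begin{equation}\label{K}
K=\tr\sigma\log\sigma-\sum_{j=1}^{m}(s_j-s_{j+1})\log\det\rho_{[j]} .
\end{equation}
In this formula $s_1>\dots>s_m$ are the distinct eigenvalues of $\sigma$, $s_{m+1}=0$, and $\rho_{[j]}$ is the compression of $\rho$ to the first $j$ eigenspaces. The quantity $K$ is not new. It is the rate function of Keyl's state estimator~\cite{Keyl} and the Stein exponent of that particular measurement~\cite{HC}. Here it emerges with no restriction on the measurements.

\paragraph{Sequential strategies.}
Throughout, $\rho\ne\sigma$ are full-rank states on $\mathbb C^d$, $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. A \emph{test} is a family of positive operators $E_n^0,E_n^1,E_n^2$ on $n\geq0$ copies with
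\begin{equation}\label{test}
\sum_xE_0^x=1,\qquad \sum_x E_n^x=E_{n-1}^2\otimes\id .
\end{equation}
They describe accepting $H_0$, accepting $H_1$, and continuing at step $n$. Every sequence of instruments gives such a family. Conversely, the Kraus operators $(E_n^x)^{1/2}(E_{n-1}^2\otimes\id)^{-1/2}$ implement it. The errors and the mean numbers of copies are
\[
a=\sum_n\tr\rho_nE_n^1,\quad b=\sum_n\tr\sigma_nE_n^0,\quad
\N0=\sum_n\tr\rho_nE_n^2,\quad \N1=\sum_n\tr\sigma_nE_n^2,
\]
and we require both means to be finite. A test has \emph{level} $(\alpha,\beta)$ if $a\le\alpha$ and $b\le\beta$, where $\alpha,\beta>0$. Let $N_i^*$ be the infimum of $\N i$ at that level. A test of that level is \emph{doubly optimal} if it attains both $N_0^*$ and $N_1^*$.

\paragraph{Commuting states.}
If $[\rho,\sigma]=0$, dephasing each copy in a common eigenbasis turns every test into a classical randomized test. For $\alpha+\beta<1$, a minimizer of $\N0+\N1$ exists by compactness and Fatou's lemma. By convexity it minimizes $\N0+\N1+ua+vb$ for some $u,v\ge0$. Both multipliers are positive, since otherwise an immediate decision would cost nothing. The minimizer thus has errors exactly $(\alpha,\beta)$ and is a Bayes rule, that is, an SPRT up to randomization on its boundaries. Such tests are doubly optimal~\cite{WW,BW}.

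\paragraph{Quantum limit on double optimality.}
Now let $[\rho,\sigma]\neq0$. An SPRT on the outcomes of block measurements~\cite{MV,HP} gives, uniformly in $\beta$,
\begin{equation}\label{block}
N_1^*\le(1+o(1))\frac{\log(1/\alpha)}{D(\sigma\|\rho)}\qquad(\alpha\to0).
\end{equation}
Our main result, Theorem~\ref{T1} in the Supplemental Material, concerns the limit $\beta\to0$ followed by $\alpha\to0$. For $0<x\le1$, every test of level $(\alpha,\beta)$ obeys
\begin{equation}\label{main}
\N0\le N_0^*+\alpha^x\quad\Longrightarrow\quad\N1\ge(x-o(1))\frac{\log(1/\alpha)}{K}.
\end{equation}
Since $K<D(\sigma\|\rho)$ for every noncommuting pair, \eqref{block} and \eqref{main} exclude double optimality.

The cause is the modular orbit $\rho(t)=\sigma^{it}\rho\sigma^{-it}$. One might think that an early opportunity to accept $H_1$ costs little under $\rho$ if it is rarely taken under $\rho$. We show that it must also be rarely taken under \emph{every} $\rho(t)$. A test that is optimal under $\rho$ is thereby forced to separate $\sigma$ from the whole orbit, which takes longer.

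The proof never computes $N_0^*$. It applies the quantum de Finetti theorem~\cite{HM} to optimality conditions of the Holevo--Yuen--Kennedy--Lax type~\cite{HYKL}. The support of the resulting measure is then found by analytic continuation, in the manner of the Reeh--Schlieder theorem~\cite{RS}. Modular rotations are familiar from entropy inequalities~\cite{SBT}, and their averages from pinched relative entropies~\cite{LB}.

\paragraph{Attainability.}
The rate $K$ cannot be improved. In the same limit, Theorem~\ref{T2} gives tests with
\begin{equation}\label{ach}
\N0\le N_0^*+O\Big(\alpha\log\frac1\alpha\Big),\qquad
\N1\le(1+o(1))\frac{\log(1/\alpha)}{K}.
\end{equation}
They monitor the first copies with gentle measurements that commute with $\sigma_n$, and then reuse those copies.

For qubits, $K$ coincides with the rate found in Ref.~\cite{MV} for one particular block measurement tuned to $H_0$. If both Bloch vectors have length $r$ and make an angle $\theta$, then
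\[
K=r\log\frac{1+r}{1+r\cos\theta},\qquad D(\sigma\|\rho)=r\sin^2\frac\theta2\,\log\frac{1+r}{1-r}.
\]
The overhead $D/K$ is about $2.9$ at $r=0.9$, $\theta=\pi/4$. For $0<\theta<\pi$ it diverges as $r\to1$.

\paragraph{The case of comparable errors.}
For noncommuting states with $\det\rho\ne\det\sigma$, which is almost every pair, double optimality fails at \emph{all} sufficiently small levels (Theorem~\ref{T3}). The conflict is nevertheless cheap to resolve: at $\alpha=\beta=\epsilon$, one test comes within $\epsilon^c$ copies of both minima. This is consistent with Ref.~\cite{LTT}, and shows that no expansion of the means in powers of $\log(1/\epsilon)$ could have detected the failure for these pairs.

Our argument does not quantify how small $\beta$ must be in \eqref{main}. It also leaves open comparable errors for equal determinants, and the exact trade-off for $x<1$.

\section{Supplemental Material}

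We first prove the converse \eqref{main}, then its attainability, and finally the results for comparable errors. We write $\ell=\log(1/\alpha)$ and fix $\lambda>1$ with $\rho\le\lambda\sigma$ and $\sigma\le\lambda\rho$. The letter $C$ denotes constants that depend only on $\rho,\sigma$.

An SPRT on a fixed single-copy measurement that distinguishes the states gives~\cite{Wald}, for all $\alpha,\beta\le\frac12$, a test of level $(\alpha,\beta)$ with
\begin{equation}\label{sprt}
\N0\le c_0\log(1/\beta),\qquad \N1\le c_0\log(1/\alpha),
\end{equation}
where $c_0$ depends only on the states.

A \emph{one-sided} test is a family \eqref{test} with $E_n^1=0$ and $\N0<\infty$. It may run forever under $\sigma$. The first bound in \eqref{sprt} also holds for a one-sided SPRT. Let $f(\beta)$ be the infimum of $\N0$ over one-sided tests with $b\le\beta$, and let $V(v)=\inf_\beta[f(\beta)+v\beta]$. The function $f$ is convex and nonincreasing. It diverges at $0$, because $P_\rho(N\le n)\le\lambda^nb$. Running two one-sided tests in succession multiplies their errors, so
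\begin{equation}\label{lip}
f(\beta/s)\le f(\beta)+c_0\log s,\qquad V(sv)\le V(v)+c_0\log s\qquad(s\ge2).
\end{equation}

We also need \emph{partial} one-sided tests. These start at step $n$ with $E_n^0+E_n^2=F$, where $0\le F\le\id$, and then follow \eqref{test}. Let $V_v(F)$ be the infimum of their cost
\[
n\tr\rho_nF+\sum_{j\ge n}\big(\tr\rho_jE_j^2+v\tr\sigma_jE_j^0\big).
\]

Finally, write $\rho=TT^\dagger$ with $T$ block lower triangular with respect to the eigenspaces of $\sigma$, ordered as in \eqref{K}. Let $T_0$ be the block diagonal part of $T$, and put $\Delta=T_0T_0^\dagger$ and $\Delta_n=\Delta^{\otimes n}$. Then $\Delta$ commutes with $\sigma$, and $\det\rho_{[j]}=\det\Delta_{[j]}$. Therefore
\begin{equation}\label{KD}
K=\tr\sigma(\log\sigma-\log\Delta).
\end{equation}

\section{Converse proof}

\begin{theorem}\label{T1}
Let $\rho,\sigma$ be noncommuting full-rank states. Then $0<K<D(\sigma\|\rho)$. For every $\delta>0$ there are $\alpha_0\in(0,\frac12]$ and a nondecreasing positive function $\beta_0$ with the following property. If $\alpha\le\alpha_0$, $\beta\le\beta_0(\alpha)$ and $0<x\le1$, every test of level $(\alpha,\beta)$ with $\N0\le N_0^*+\alpha^x$ satisfies
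\[
\N1\ge(x-\delta)\,\ell/K .
\]
In particular, for suitable $\alpha_0$ and $\beta_0$, no doubly optimal test exists at these levels.
\end{theorem}

\begin{proof}
Noncommutativity gives $T\ne T_0$. Hence $\tr\Delta<1$, and $K>0$ by \eqref{KD}. If $Q_j$ projects onto the first $j$ eigenspaces of $\sigma$, then
\[
D(\sigma\|\rho)-K=\sum_j(s_j-s_{j+1})\big[\log\det\rho_{[j]}-\tr Q_j\log\rho\big].
\]
Evaluate each bracket in an eigenbasis of $\rho_{[j]}$. By strict concavity of the logarithm it is nonnegative, and it vanishes only if $[Q_j,\rho]=0$. So $K<D(\sigma\|\rho)$.

Put $\beta'=\beta/(1-\alpha)$ and $\Phi=(1-\alpha)f(\beta')$. We claim that
\begin{equation}\label{up}
N_0^*\le\Phi .
\end{equation}
Accept $H_1$ at once with probability $\alpha'<\alpha$. Otherwise run a one-sided test with error at most $\beta/(1-\alpha')$, and accept $H_1$ if it reaches a distant horizon. For a large enough horizon this has level $(\alpha,\beta)$. Letting $\alpha'\to\alpha$ proves \eqref{up}.

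Let $-v$ be a subgradient of $f$ at $\beta'$, so that $V(v)=f(\beta')+v\beta'$. Convexity and \eqref{lip} give $v\beta'\le C$. Also $v\ge V(v)\ge f(\beta')$, so $v\to\infty$ as $\beta\to0$, uniformly in $\alpha\le\frac12$.

Take any test of level $(\alpha,\beta)$ and fix $n$. Let $E=\sum_{j\le n}E_j^1\otimes\id$ describe acceptance of $H_1$ by step $n$. We turn the rest of the test into a partial one-sided test starting from $\id-E$. Early acceptances of $H_0$ are postponed to step $n$. Each acceptance of $H_1$ after step $n$ is replaced by a fresh one-sided test with error at most $\alpha\beta'$ and mean at most $V(v)+c_0\ell+1$, which exists by \eqref{lip}. Thus
\[
V_v(\id-E)\le\N0+n\lambda^n\beta+v\beta+(\alpha-\tr\rho_nE)V(v)+C\alpha\ell .
\]
Lemma~\ref{L1} below bounds the left side from below. Since $(1-\alpha)V(v)-v\beta=\Phi$, it gives, for every $\eta>0$,
\begin{equation}\label{regret}
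\N0\ge\Phi+c_\eta e^{-\eta n}\tr\Delta_nE-C\alpha(n+\ell)-o(1).
\end{equation}
For fixed $n$ and $\eta$, the last term vanishes as $\beta\to0$, uniformly in the test and in $\alpha\le\frac12$.

Suppose $\N1<(x-\delta)\ell/K$, so that $x>\delta$. Choose $n=\lfloor(x-\delta/2)\ell/K\rfloor$ and $\eta=K\delta/8$. Markov's inequality gives $\tr\sigma_nE\ge\delta/2-\beta$. Let $Q$ be the spectral projector of $\log\sigma_n-\log\Delta_n$ for eigenvalues at most $n(K+\eta)$. Then $\Delta_n\ge e^{-n(K+\eta)}\sigma_nQ$. By \eqref{KD} and the law of large numbers, $\tr\sigma_nQ\to1$ as $\alpha\to0$, uniformly in $x$. For small $\alpha,\beta$ we obtain $\tr\Delta_nE\ge\frac\delta4e^{-n(K+\eta)}$. Now \eqref{up} and \eqref{regret} yield
\[
\N0-N_0^*\ge\tfrac{\delta}{4}c_\eta\,\alpha^{x-\delta/4}-C\alpha\ell-o(1).
\]
This exceeds $\alpha^x$ once $\alpha\le\alpha_0$ and the $o(1)$ term is below $\alpha$. Only finitely many $n$ occur as $\alpha$ ranges over an interval $[\alpha_1,\alpha_0]$, so $\beta_0$ can be taken nondecreasing.

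The last assertion follows from \eqref{block}, with $x=1$ and $\delta<1-K/D(\sigma\|\rho)$.
\end{proof}

\begin{lemma}\label{L1}
Let $\rho,\sigma$ be noncommuting full-rank states. For every $\eta>0$ there is $c_\eta>0$ such that, for each fixed $n$ and uniformly in $0\le E\le\id$ on $n$ copies, as $v\to\infty$,
\[
V_v(\id-E)\ge V(v)(1-\tr\rho_nE)+c_\eta e^{-\eta n}\tr\Delta_nE-C(n+1)\tr\rho_nE-o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a finite problem.} For a large parameter $L$ put
\[
k=\lfloor L/(2\log\lambda)\rfloor,\qquad h=\lceil L^3\rceil .
\]
A \emph{capped} strategy either accepts $H_0$ at a step between $k$ and $h$, or gives up at step $h$. Its \emph{charge} is the number of copies used, plus $2c_0L$ if it gives up. We use two conversions.

(i) A one-sided test, possibly partial, with $\N0=O(L)$ and $b\le e^{-3L/4}$ can be capped by postponing and truncating it. This does not increase $b$. The mean charge under $\rho$ exceeds $\N0$ by at most $k\lambda^kb+2c_0L\N0/h=o(1)$.

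(ii) In a capped strategy, giving up can be replaced by a one-sided SPRT with error $e^{-2L}$. The resulting $\N0$ is at most the mean charge, and $b$ grows by at most $e^{-2L}$.

A capped strategy defines two positive operators $M,B$ on the first $k$ copies. If these copies are in the state $\omega$, then $\tr\omega M$ is the mean charge when the later copies are $\rho$, and $\tr\omega B$ is the acceptance probability when they are $\sigma$. Note that $\|M\|=O(L^3)$.

Now set $L=\log v$ and minimize $\tr\rho_kM+v\tr\sigma_kB$ over the compact convex set of capped strategies. Call the minimum $\hat V$. Since $V(v)=O(L)$, the conversions give $\hat V=V(v)+o(1)$. By averaging, we take a minimizer with $M$ and $B$ invariant under permutations of the $k$ copies.

\emph{Step 2: optimality conditions.} Put $Y=M\rho_k+vB\sigma_k$. Conjugating the strategy by a unitary on the first $k$ copies cannot lower its cost. Hence $[M,\rho_k]+v[B,\sigma_k]=0$, that is, $Y$ is Hermitian.

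Next let $0\le F\le\id$ act on $k$ copies. Conjugate the minimizer by $(\id-\varepsilon F)^{1/2}$ and add $\varepsilon$ times any partial capped strategy starting from $F$. The result is a capped strategy. Differentiating at $\varepsilon=0$ shows that the partial strategy costs at least $\tr FY$.

For $n\le k$, let $\tr_{>n}$ trace out the last $k-n$ copies, and define
\[
G_n=\hat V\rho_n-\tr_{>n}Y,\qquad
M_n=\tr_{>n}[M(\id\otimes\rho_{k-n})],\qquad
S_n=v\tr_{>n}[\sigma_k^{1/2}B\sigma_k^{1/2}].
\]
Then $G_n$ is Hermitian and traceless, $S_n\ge0$, and
\begin{equation}\label{stat}
G_n+\sigma_n^{-1/2}S_n\sigma_n^{1/2}=(\hat V-M_n)\rho_n .
\end{equation}
Discarding $n$ copies and starting afresh shows that $V_v(F)=O(L)$ for $F$ on $n$ copies. So (i) applies, and for fixed $n$, uniformly in $F$,
\begin{equation}\label{sub}
V_v(F)\ge V(v)\tr\rho_nF-\tr G_nF-o(1).
\end{equation}
Take $F=\id-E$ and use $\tr G_n=0$. It then suffices to prove
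\begin{equation}\label{goal}
G_n\ge c_\eta e^{-\eta n}\Delta_n-C(n+1)\rho_n-o(1).
\end{equation}

\emph{Step 3: bounds independent of $v$.} Starting afresh and using $\sigma_n\le\lambda^n\rho_n$ gives $V_v(F)\le[n+V(2\lambda^nv)]\tr\rho_nF$. With \eqref{lip} and \eqref{sub}, this implies
\begin{equation}\label{cond}
G_n\ge-C(n+1)\rho_n-o(1).
\end{equation}
Being traceless, $G_n$ therefore stays bounded as $v\to\infty$.

Let $\gamma=\tr S_n=v\tr\sigma_kB$. By (ii), for each fixed $s>0$,
\[
V(sv)\le V(v)+(s-1)\gamma+o(1).
\]
Taking $s=\frac12$ and using \eqref{lip} gives $\gamma\le C$. For a lower bound, take a nearly optimal one-sided test for $V(\lambda v)$ and feed it a self-prepared $\rho$ in place of its first copy. This saves $1-o(1)$ copies on average and multiplies $b$ by at most $\lambda$. Hence $V(\lambda v)\ge V(v)+1-o(1)$, and $\gamma\ge1/(\lambda-1)-o(1)$.

\emph{Step 4: limit points.} Every sequence $v\to\infty$ has a subsequence along which all $G_n$ and $S_n$ converge. The limits are permutation invariant and consistent under partial traces. The quantum de Finetti theorem~\cite{HM} states that a positive family with these properties has the form $\int\omega^{\otimes n}d\mu(\omega)$, for a unique finite measure $\mu$ on the single-copy states. Let $\mu$ represent the limit of $S_n$. By Step 3, $\mu\ne0$.

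For a polynomial $p(\omega)=\tr\omega^{\otimes n}X$ on matrices of unit trace, set $G(p)=\lim\tr G_nX$. This is well defined, because tensor powers of states span the permutation-invariant operators. We claim that, for every polynomial $p$ and every polynomial $P$ that is real on states and vanishes at $\rho$,
\begin{equation}\label{kms}
G(pP^8)=-\int(pP^8)(\sigma^{-1/2}\omega\sigma^{1/2})\,d\mu(\omega).
\end{equation}
Write $P(\omega)=\tr\omega^{\otimes q}A$, with $A$ Hermitian and $\tr\rho_qA=0$. By scaling, assume $\|A\|\le1$. Pair \eqref{stat} on $n+8q$ copies with $X\otimes A^{\otimes8}$. The term with $\hat V$ vanishes. By permutation invariance, the term with $M$ equals $\tr[M\rho_k(X\otimes U)]$. Here $U$ is the average of $A^{\otimes8}$ over all choices of eight among $r=\lfloor(k-n)/q\rfloor$ disjoint blocks. Distinct choices are uncorrelated under $\rho$, so $\tr\rho_{k-n}U^2\le\binom r8^{-1}$. By the Cauchy--Schwarz inequality,
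\[
|\tr[M\rho_k(X\otimes U)]|\le\|M\|\,\|X\|\tbinom r8^{-1/2}=O(L^3L^{-4}).
\]
This proves \eqref{kms}.

\emph{Step 5: the orbit.} Lemma~\ref{L2} below now applies to each limit point. It gives a measure $\nu$ whose support contains the closure $\mathcal O$ of $\{\rho(t):t\in\mathbb R\}$. We claim that
\begin{equation}\label{mass}
\nu\{\omega:\omega\ge e^{-\eta}\rho(t)\}\ge c_\eta>0,
\end{equation}
uniformly in $t$ and in the limit point. Since $\rho$ has full rank, there are finitely many open balls centered on $\mathcal O$ such that each set in \eqref{mass} contains one of them. The mass of each ball is a positive, lower semicontinuous function of the limit point. The limit points form a compact set in the product topology, which proves \eqref{mass}. Hence $\int\omega^{\otimes n}d\nu\ge c_\eta e^{-\eta n}\rho(t)^{\otimes n}$ for every $t$.

It remains to average over $t$. All frequencies of $\sigma^{it}T\sigma^{-it}$ are nonpositive, and its constant term is $T_0$. So $Z(t)=(\sigma^{it}T\sigma^{-it})^{\otimes n}$ has time average $T_0^{\otimes n}$; this is the multiplicativity of the diagonal on a triangular algebra~\cite{Arv}. Writing a bar for the time average,
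\[
\overline{\rho(t)^{\otimes n}}=\overline{ZZ^\dagger}\ge\overline Z\,\overline Z^{\,\dagger}=\Delta_n .
\]
With \eqref{levy}, every limit point satisfies \eqref{goal} without the $o(1)$ term. This proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{L2}
Let $\rho,\sigma$ be noncommuting full-rank states. Let $G_n\ge-C(n+1)\rho_n$, $n\geq0$, be Hermitian, permutation invariant and consistent. Suppose that \eqref{kms} holds with a finite measure $\mu\ne0$. Then there is a finite measure $\nu$ on states, depending weakly continuously on $(G_n)$, such that $\mathcal O\subseteq\operatorname{supp}\nu$ and
\begin{equation}\label{levy}
G_n\ge\int\omega^{\otimes n}d\nu(\omega)-C(n+9)\rho_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$, $A$ and $q$ be as in Step 4, and let $p(\omega)=\tr\omega^{\otimes n}X$ with $X\ge0$. Denote by $A_r$ the average of $A$ over $r$ further blocks. Since $X\otimes A_r^8\ge0$ and $\tr\rho_{qr}A_r^8=O(r^{-4})$,
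\[
\tr G_{n+qr}(X\otimes A_r^8)\ge-O(r^{-3}).
\]
The polynomials $\tr\omega^{\otimes qr}A_r^8$ have degree at most $8q$ and converge to $P^8$. Hence $G(pP^8)\ge0$. By the de Finetti theorem there is a finite measure $\nu_P$ with $G(pP^8)=\int p\,d\nu_P$ for all polynomials $p$.

If $q=1$, pairing $G_{n+8}$ with $X\otimes(\id-A^{\otimes8})\ge0$ gives \eqref{levy} for $\nu_P$. Fix a basis $P_1,\dots,P_{d^2-1}$ of the affine functions vanishing at $\rho$, normalized as above, and let $\nu$ be the average of the $\nu_{P_j}$. Then \eqref{levy} holds, and the moments of $\nu$ are continuous in $(G_n)$. It remains to find its support.

Write $\theta_z(\omega)=\sigma^{iz}\omega\sigma^{-iz}$. If $P$ is invariant under $\theta_t$ for real $t$, it is also invariant under $\theta_{i/2}$, by analyticity. Then \eqref{kms} with $p=1$ reads $0\le G(P^8)=-\int P^8d\mu$, so $P$ vanishes on $\operatorname{supp}\mu$. The closure of $\{\theta_t\}$ is a compact group, and its invariant polynomials separate its orbits. Thus $\operatorname{supp}\mu\subseteq\mathcal O$.

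No $\omega\in\mathcal O$ commutes with $\sigma$. So $\theta_{i/2}(\omega)$ is not Hermitian, and in particular differs from $\rho$. For some $j$, the function $g=P_j^8\circ\theta_{i/2}$ therefore defines a nonzero complex measure $g\mu$.

Suppose that $\nu$ vanishes near a point $\omega_1\in\mathcal O$. Choose a small neighborhood $\mathcal U$ of $\omega_1$, so that $\int\varphi\circ\theta_t\,d\nu_{P_j}=0$ for all small $|t|$ and all continuous $\varphi$ supported in $\mathcal U$. For a polynomial $p$ define
\[
F_p(z)=\int g\cdot(p\circ\theta_z)\,d\mu .
\]
This function is entire and bounded on the strip $0\le\operatorname{Im}z\le\frac12$. By \eqref{kms},
\[
F_p(t+\tfrac i2)=-\int p\circ\theta_t\,d\nu_{P_j}.
\]
Let $p\to\varphi$ uniformly on the state space. Then $F_p$ converges uniformly on both boundary lines, and hence on the strip, by the Phragm\'en--Lindel\"of principle. The limit is continuous on the strip, holomorphic inside, and zero on an interval of the upper boundary. It therefore vanishes identically.

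On the lower boundary this says that $\int g\cdot(\varphi\circ\theta_t)\,d\mu=0$ for all real $t$ and all such $\varphi$. The sets $\theta_{-t}(\mathcal U)$ cover $\mathcal O$, so $g\mu=0$. This is a contradiction.
\end{proof}

\section{Attaining the rate $K$}

\begin{theorem}\label{T2}
Let $\rho,\sigma$ be noncommuting full-rank states and $\delta>0$. For all sufficiently small $\alpha$, and all $\beta$ sufficiently small given $\alpha$, there is a test of level $(\alpha,\beta)$ with
\[
\N0\le N_0^*+C\alpha\ell,\qquad \N1\le(1+\delta)\,\ell/K .
\]
\end{theorem}

\begin{proof}
Keyl~\cite{Keyl} constructed a consistent, unitarily covariant state estimator that obeys a large deviation principle. Its rate at the estimate $\sigma$, for the true state $\rho$, is \eqref{K}. The rate is lower semicontinuous and vanishes only at the true state. Let $\Pi_r$ be the effect on $r$ copies for the event that the estimate lies in a small closed trace-norm ball around $\sigma$. Covariance gives $[\Pi_r,\sigma_r]=0$. Given $0<\eta<K/2$, we can choose the ball and $c>0$ so that, for large $r$,
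\[
\tr\rho_r\Pi_r\le e^{-r(K-\eta)},\qquad \tr\sigma_r(\id-\Pi_r)\le e^{-cr}.
\]

Put $L=\log(1/\beta)$. Below, $o(1)$ refers to $\beta\to0$ at fixed $\alpha$. By conversion (i) and averaging, there is a capped strategy with permutation-invariant $M$, with $\tr\sigma_kB\le\beta$, and with $\bar M:=\tr\rho_kM\le f(\beta)+o(1)$. Set
\[
n=\lceil\ell/(K-2\eta)\rceil,\qquad w=e^{-n(K-\eta)}\le\alpha e^{-\eta n},\qquad J=\lceil\log L\rceil .
\]
Request blocks of $n,2n,\dots,Jn$ copies, and let $r_j=nj(j+1)/2$. On block $j$, measure $\{\Pi_{jn},\id-\Pi_{jn}\}$. The first outcome accepts $H_1$. The second continues, with Kraus operator $R_j=(\id-\Pi_{jn})^{1/2}$. If all $J$ checks are passed, run the capped strategy with these $r_J\le k$ systems as its first copies. Accept $H_1$ if it gives up.

Since $R_j\sigma_{jn}R_j\le\sigma_{jn}$, the type II error is at most $\beta$. For small $\alpha$ and $\beta$,
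\[
\N1\le n+\sum_{j\ge2}jn\,e^{-cr_{j-1}}+he^{-cr_J}\le n+1 .
\]
This is at most $(1+\delta)\ell/K$ if $\eta$ is small.

Let $\rho'=\bigotimes_jR_j\rho_{jn}R_j$ and $p=1-\tr\rho'\le2w$. The branch that passes all checks contributes at most
\[
\tr\rho'M_{r_J}=(1-p)\bar M+\tr\rho'(M_{r_J}-\bar M)
\]
to $\N0$. We estimate the last term by inserting the filters $R_j$ one at a time and using Lemma~\ref{L3} below. For $j\ge2$ we have $\|R_j\rho_{jn}R_j-\rho_{jn}\|_1\le2w^{j/2}$, so the $j$th filter contributes at most $Cr_j^7w^{j/2}$. For $j=1$, write $R_1=\id-W$ with $0\le W\le\Pi_n$. Then
\[
R_1\rho_nR_1-\rho_n=W\rho_nW-W\rho_n-\rho_nW,
\]
which contributes at most $Cn^7w+o(1)$. The branches that stop at a check contribute at most $\sum_jr_jw^j$. Altogether,
\[
\N0\le(1-p)\bar M+Cn^7w+o(1).
\]

By Markov's inequality, the probability $p'$ of giving up under $\rho$ is $O(L^{-2})$. So the type I error $p+p'$ is below $\alpha$. Precede the test by an immediate acceptance of $H_1$ with probability $\alpha'$, where $(1-\alpha')(1-p-p')=1-\alpha$. The resulting test has level $(\alpha,\beta)$. Since $p'\bar M=o(1)$ and $Cn^7w\le\alpha$ for small $\alpha$, it satisfies
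\[
\N0\le(1-\alpha)f(\beta)+\alpha+o(1).
\]
Convexity and \eqref{lip} give $f(\beta)-f(\beta')\le C\alpha$. Finally, \eqref{regret} with $n=0$ gives $N_0^*\ge(1-\alpha)f(\beta')-C\alpha\ell-o(1)$. The claim follows.
\end{proof}

\begin{lemma}\label{L3}
For the capped strategy just chosen and large $L$, we have $\|M_r-\bar M\|\le Cr^7$ for $1\le r\le L^{1/10}$. For fixed $r\geq1$ and $0\le W\le\id$,
\[
|\tr W\rho_r(M_r-\bar M)|\le Cr^7\tr\rho_rW+o(1).
\]
\end{lemma}

\begin{proof}
We use Hoeffding's decomposition~\cite{Hoe}. Let $\mathbb E_i$ take the expectation of copy $i$ in the state $\rho$. These maps are commuting orthogonal projections for the inner product $\tr\rho_kX^\dagger Y$. For $I\subseteq[k]=\{1,\dots,k\}$ put
\[
m_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,M .
\]
Then $m_I$ acts on the copies in $I$, and $M_r=\sum_{I\subseteq[r]}m_I$. With $\kappa=\|\rho^{-1}\|$, orthogonality and symmetry give $\|m_I\|^2\le\kappa^{|I|}\|M\|^2/\binom k{|I|}$. For $r\le L^{1/10}$ it follows that
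\[
\sum_{I\subseteq[r],\,|I|\ge8}\|m_I\|\le\|M\|\sum_{j\ge8}(\kappa r^2/k)^{j/2}=O(L^{-1/5}).
\]

For the lower orders, feed the strategy a pure state $\xi$ in place of its first seven copies. By conversion (ii), this gives a one-sided test with error at most $C\beta$ and mean at most $\langle\xi|M_7|\xi\rangle$. So $M_7\ge f(C\beta)\ge\bar M-C$, by \eqref{lip}. As $\tr\rho_7M_7=\bar M$, we get $\|M_7-\bar M\|\le C$, and hence $\|m_I\|\le C$ for $1\le|I|\le7$. This proves the first bound. The second follows because, for these $I$,
\[
|\tr W\rho_rm_I|\le\|\rho_r^{1/2}m_I\rho_r^{-1/2}\|\tr\rho_rW\le C\tr\rho_rW. \qedhere
\]
\end{proof}

\section{Comparable error levels}

\begin{theorem}\label{T3}
Let $\rho,\sigma$ be full-rank states.

(a) If they do not commute and $\det\rho\ne\det\sigma$, there is $\epsilon_0>0$ such that no doubly optimal test exists at any level with $\alpha,\beta\le\epsilon_0$.

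(b) If their spectra differ, there is $c>0$ such that, for all small $\epsilon$, some test of level $(\epsilon,\epsilon)$ has $\N i\le N_i^*+\epsilon^c$ for both $i=0,1$.
\end{theorem}

\begin{proof}
(a) Exchanging the hypotheses if necessary, assume $\Lambda=\det\sigma/\det\rho>1$. By convexity, a doubly optimal test minimizes both
\begin{equation}\label{lag}
\N0+ua+vb\qquad\text{and}\qquad\N1+u'a+v'b
\end{equation}
over all tests, for some nonnegative multipliers. Conversely, a common minimizer with positive errors is doubly optimal at the level given by its own errors. Comparison with immediate decisions gives $\N0\le v$ and $\N1\le u'$.

We first find $\epsilon_1>0$ such that a common minimizer with $a,b\le\epsilon_1$ never stops before step $d$. Since $P_\sigma(N\le n)\le b+\lambda^na$, small errors force $\N1$, and hence $u'$, to exceed $2\lambda^dc_0\log2$. Suppose that $H_1$ is accepted before step $d$ with probability $p>0$ under $\rho$. Replace this decision by an SPRT of level $(\frac12,b')$. The second cost in \eqref{lag} changes by at most
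\[
\lambda^dp\,(c_0\log2+v'b')-pu'/2,
\]
which is negative for small $b'$. This contradicts minimality. Early acceptance of $H_0$ is excluded in the same way, using the first cost.

Let $\xi$ be the antisymmetric unit vector in $(\mathbb C^d)^{\otimes d}$. It is an eigenvector of $\rho_d$ and $\sigma_d$, with eigenvalues $\det\rho$ and $\det\sigma$. Given a common minimizer with $a,b\le\epsilon_1$, form a new test by feeding it $\xi$ as its first $d$ copies and counting only the later ones.

Measuring $|\xi\rangle\langle\xi|$ before running the original test changes none of its statistics. On the outcome $\xi$, we may then substitute any other test. Hence the new test is a common minimizer for the multipliers $(u,\Lambda v,u'/\Lambda,v')$. Its errors satisfy
\[
a_{\rm new}\le a/\det\rho,\qquad b_{\rm new}\le b .
\]
The first inequality holds because the branch has probability $\det\rho$. For the second, compare the two tests in the first cost of \eqref{lag}, once with $v$ and once with $\Lambda v$. Adding gives $(\Lambda-1)v(b_{\rm new}-b)\le0$, and $v\ge\N0>0$.

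Take $\alpha_0,\beta_0$ from the last assertion of Theorem~\ref{T1}. Put $\alpha_1=\min\{\epsilon_1,\alpha_0\det\rho\}$ and $\epsilon_0=\min\{\alpha_1,\beta_0(\alpha_1)\}$. Start from a doubly optimal test with $\alpha,\beta\le\epsilon_0$, and repeat the construction while $a\le\alpha_1$. This cannot go on forever, since it would give $d\le\N1\le u'\Lambda^{-j}$ for every $j$. We end with a common minimizer for which $\alpha_1<a\le\alpha_0$ and $b\le\beta_0(a)$. Moreover $b>0$, because $a<1$ and $\sigma$ has full rank. This contradicts Theorem~\ref{T1}.

(b) Put $L=\log(1/\epsilon)$ and $k=\lfloor L/(2\log\lambda)\rfloor$. For $i=0,1$, choose a test $\mathcal T_i$ of level $(\epsilon,\epsilon)$ with $\N i\le N_i^*+\epsilon=O(L)$. Under $H_i$, it stops before step $k$ with probability at most $\epsilon+\lambda^k\epsilon\le2\sqrt\epsilon$.

The measurement of the Young diagram commutes with $\rho_k$ and $\sigma_k$, and it distinguishes different spectra with exponentially small errors~\cite{KW}. Use it on $k$ copies to obtain a guess $i$ that is wrong with probability at most $\epsilon^{4c}$, for some $0<c<\frac18$. Run $\mathcal T_i$, starting with the same copies, and accept $H_i$ if it does so within $\lceil\epsilon^{-2c}\rceil$ steps. In every other case, fall back on a fresh SPRT of level $(\epsilon^2,\epsilon^2)$. Finally, with probability $\epsilon$, skip all of this and use only the fallback.

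The unnormalized states after the guess are bounded above by $\rho_k$ and $\sigma_k$. So each error is at most $(1-\epsilon)\epsilon+\epsilon^2=\epsilon$. Under $H_i$, waiting for $k$ copies adds at most $2k\sqrt\epsilon$ to the mean, and a wrong guess adds $O(\epsilon^{2c})$. By Markov's inequality the fallback is used with probability $O(L\epsilon^{2c})$, and it costs $O(L)$ copies. Hence $\N i\le N_i^*+O(L^2\epsilon^{2c})$, which proves the claim.
\end{proof}

\end{document}
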